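# How Many Abstract States Does Abstraction Sampling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstraction Sampling estimates the partition function of a weighted search tree by keeping one node per abstract state at each level. We determine how many states it needs in the worst case, on binary OR trees of depth $n$ whose heuristic is accurate within a fixed factor $\kappa>1$ at every node. A probe of relative variance at most one requires $2^{\Theta(n)}$ states if the abstraction is deterministic and chosen before the costs, and $\Theta(n)$ if it may be random. It requires $\Theta(n^{1/2})$ states if the abstraction is a function of the exact and heuristic node values, and $\Theta(n^{1/3})$ if it sees the whole instance and adapts to the probe.

Our main result is that on these trees, Abstraction Sampling with a random linear hash is optimal among all algorithms with black-box access to costs and heuristic. It reaches relative error $\varepsilon$ with $O(n^2/\varepsilon^2)$ node expansions, and every such algorithm needs $\Omega(n^2/\varepsilon^2)$ queries when $2^{-n/10}\le\varepsilon\le\varepsilon_0(\kappa)$.

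## 1 INTRODUCTION

Suppose that we must sum the costs of all paths in an enormous tree, and that a heuristic gives the sum below any node to within a factor of two. We would like the total to within one percent. Following a single random path is a poor way to get it, since the errors of the heuristic can compound at every level. Abstraction Sampling (AS) [Broka *et al.*, 2018] follows many paths together. It groups the nodes of each level into abstract states and lets one random node stand for each group. How many groups are enough, and how does the answer depend on what is known when they are formed?

Broka *et al.* proposed a deterministic and a randomized family of context-based abstractions, and found the randomized one more dependable in experiments. Their guarantees on accuracy concern two extremes, an exact heuristic and an exact abstraction. We study heuristics that are accurate within a constant factor.

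AS descends from the tree estimators of [Knuth, 1975] and [Chen, 1992]. It was later scaled up for AND/OR trees [Kask *et al.*, 2020] and given abstractions computed from heuristic estimates [Pezeshki *et al.*, 2024]. That a rough counting oracle can be boosted to an accurate one in polynomial time is due to [Sinclair and Jerrum, 1989]. For particle filters, a number of particles linear in the depth is known to control the variance under stability assumptions [Cérou *et al.*, 2011], which gives quadratic total work.

Recent work studies sampling with approximate value functions [Zhu and Lu, 2026, Golowich *et al.*, 2026]. The latter reports polynomial gaps in the depth between its upper and lower bounds. Lower bounds are also known for a different oracle, which returns Gibbs samples [Kolmogorov, 2018]. We know of no earlier quadratic lower bound for arbitrary algorithms given a constant-factor heuristic on a binary tree.

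**Contributions.** For binary OR trees of depth $n$ and a fixed accuracy factor $\kappa>1$, we find the number of states per level needed for relative variance at most one on every instance.

| The abstraction | States per level | Result |
|---|---|---|
| is deterministic and ignores costs and heuristic | $2^{\Theta(n)}$ | Theorem 1 |
| may be random and use everything the probe has seen | $\Theta(n)$ | Corollary 1 |
| is a function of exact and heuristic node values | $\Theta(n^{1/2})$ | Theorem 4 |
| sees the whole instance and adapts to the probe | $\Theta(n^{1/3})$ | Theorem 5 |

The second row is attained by the hash of Broka *et al.* (Theorem 2). Our main result, Theorem 3, shows that its worst-case query cost is optimal up to a constant factor among all black-box algorithms, biased or unbiased, for the range of errors stated there. These include particle filters, backtracking random walks and lookahead schemes.

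## 2 BACKGROUND

**OR trees.** A node at level $t$ is an assignment $(x_1,\dots,x_t)$, and the leaves are at level $n$. Variables are binary unless stated otherwise. Arcs have costs $c(u,v)\ge0$, and $g(u)$ is the product of the costs from the root to $u$. The *value* of a leaf is $1$, and otherwise
$$Z(u)=\sum_{v\in ch(u)}c(u,v)Z(v).$$
The partition function is the root value $Z$, assumed positive. Every such tree is the OR tree of a graphical model with factors $\psi_t(x_1,\dots,x_t)$. Our worst cases range over all trees, and the hard instances need not have small factor tables.

DEFINITION **1 (accurate heuristic)** *A heuristic $h$ is $\kappa$-accurate if $Z(u)\le h(u)\le\kappa Z(u)$ at every node and $h=1$ at the leaves. An* instance *is a tree with such a heuristic.*

Throughout, $\kappa>1$ is fixed, $R=\ln\kappa$, and asymptotic constants may depend on $\kappa$.

**Abstraction Sampling.** A *probe* starts at the root with weight $w=1$. At each level it generates all children of its current nodes, and they inherit their parents' weights. Children with $gh=0$ contribute nothing and are dropped. The remaining *candidates* are partitioned into at most $d$ abstract states.

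Independently in each state, one candidate is kept with probability proportional to $wgh$, and its weight is divided by that probability. The estimate $\hat Z$ is the sum of $wg$ over the retained leaves. This is Algorithm 1 of [Broka *et al.*, 2018]. A probe expands at most $nd$ nodes. We write $\mathrm{RV}=\mathrm{Var}(\hat Z)/Z^2$ for its relative variance.

## 3 ABSTRACTIONS AND THEIR VARIANCE

**A Motivating Example.** Suppose a probe holds two nodes, each accounting for half of $Z$. The heuristic is exact on the first and nine times too large on the second. If they share a state, the first is kept with probability $1/10$ and then stands for $5Z$. Otherwise the second is kept and stands for $5Z/9$. The mean is still $Z$, but the second moment has grown by a factor $25/9$. An abstraction must make such meetings rare, or arrange that nodes which meet are overestimated by similar factors.

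### 3.1 FOUR CLASSES OF ABSTRACTIONS

DEFINITION **2 (classes)** *An abstraction is*

- blind *if it is a deterministic function of the assignment, chosen without seeing costs or heuristic;*
- online *if it partitions the candidates by a possibly randomized rule that uses only the tree's structure and the assignments, costs, heuristic values and weights met so far in the probe;*
- exact-value *if the state of $u$ is a function of its level, $Z(u)$ and $h(u)$, where the function may be tailored to the instance;*
- clairvoyant *if it partitions the candidates by any rule that sees the whole instance and the probe so far.*

Relaxed context-based abstractions are blind. Randomized context-based abstractions are online, as are rules that sort the candidates by $h$ or $wgh$. The last two classes are idealizations that show what better information could achieve. In every class, selection within a state remains proportional to $wgh$.

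### 3.2 THE EFFECT OF A MERGE

For nodes of positive value define
$$\rho(u)=\frac{h(u)}{Z(u)}\in[1,\kappa],\qquad p(v\mid u)=\frac{c(u,v)Z(v)}{Z(u)}.$$
Any transition probabilities $p$, and any $\rho\in[1,\kappa]$ equal to $1$ at the leaves, come from an instance: take $h\equiv1$ and $c(u,v)=p(v\mid u)\rho(v)/\rho(u)$. Instances specified by $(p,\rho)$ below are realized in this way.

The *share* of a node in the probe is $y(u)=w(u)g(u)Z(u)/Z$, and absent nodes have share $0$. Expansion divides a share among the children according to $p$. Let $Y_t$ be the total share after the merges at level $t$. Then $Y_0=1$ and $Y_n=\hat Z/Z$. Put
$$\Gamma(\lambda)=\frac{(1+\lambda)^2}{4\lambda}=\cosh^2\!\big(\tfrac12\ln\lambda\big).$$

LEMMA **1 (one merge)** *Condition on the candidates, their shares $y$ and their partition. Let $y'$ be the shares after merging, and let $B$ be a state. Then $Ey'(u)=y(u)$, and for $u\in B$,*
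$$E\,y'(u)^2=\sum_{v\in B}y(u)y(v)\frac{\rho(v)}{\rho(u)}.\tag{1}$$
*For any complex function $f$ on the nodes,*
$$\mathrm{Var}\sum_{u\in B}y'(u)f(u)=\sum_{\{u,v\}\subseteq B}y(u)y(v)\rho(u)\rho(v)\left|\frac{f(u)}{\rho(u)}-\frac{f(v)}{\rho(v)}\right|^2.\tag{2}$$
*If $\rho$ varies within a factor $\lambda$ on $B$, then*
$$E\Big(\sum_B y'\Big)^2\le\Gamma(\lambda)\Big(\sum_B y\Big)^2,\tag{3}$$
*with equality for two nodes of equal share whose values of $\rho$ have ratio $\lambda$.*

*Proof.* Let $m=\sum_B y\rho$. Node $u$ is kept with probability $y(u)\rho(u)/m$ and then has share $m/\rho(u)$. This gives the mean and (1). Equation (2) is the identity $\mathrm{Var}\,X=\frac12E|X-X'|^2$ for an independent copy $X'$. The left side of (3) equals $(\sum_B y\rho)(\sum_B y/\rho)$, so (3) is the Kantorovich inequality. The equality case follows by substitution. □

Thus $Y_t$ is a martingale for every class, and $EY_n^2=1+\mathrm{RV}$.

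## 4 PROPERTIES OF BLIND AND ONLINE ABSTRACTIONS

All theorems are proved in the supplementary materials.

**Determinism.** For blind abstractions the worst case can be computed exactly.

THEOREM **1 (blind abstractions)** *Let $\ell=\lfloor\log_2d\rfloor+1$. Over blind abstractions $a$ with at most $d$ states per level,*
$$\min_a\ \max_{\text{instances}}\ (1+\mathrm{RV})=\Gamma(\kappa)^{\lfloor(n-1)/\ell\rfloor}.$$
*Hence $\mathrm{RV}\le1$ on every instance takes $2^{\Theta(n)}$ states.*

**Randomization.** Let $C_t\subseteq\{1,\dots,t\}$ be the context at level $t$. The randomized context-based abstraction of Broka *et al.* draws coefficients $\alpha_1,\dots,\alpha_n$ once and sets
$$a(x_1,\dots,x_t)=\sum_{i\in C_t}\alpha_ix_i \bmod d.\tag{4}$$
We take the $\alpha_i$ independent and uniform modulo $d$, which in their notation holds when $d$ divides $k$. Variances include this randomness, and each probe draws new coefficients.

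THEOREM **2 (randomized abstractions)** *Assume that $\rho$ at level $t$ depends only on the variables in $C_t$. Allow any finite integer domains in which the difference of two distinct values is invertible modulo $d$. Then AS with (4) satisfies*
$$1+\mathrm{RV}\le(1+\kappa/d)^n.$$
*In particular, for $0<\varepsilon\le1$ and $d\ge6\kappa n/\varepsilon^2$, one probe has $|\hat Z-Z|\le\varepsilon Z$ with probability at least $2/3$.*

The first assumption holds whenever the context determines both value and heuristic, and it always holds for $C_t=\{1,\dots,t\}$. The second holds for every $d$ when each domain consists of two consecutive integers. The bound has the same form as those for particle filters. Its proof must also handle the reuse of the coefficients across levels.

**Optimality.** Theorem 2 costs $O(n^2/\varepsilon^2)$ expansions. We now allow a competitor a stronger operation than expansion.

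DEFINITION **3 (query)** *A query names any node $u$. For every node on the path from the root to $u$, it returns the costs of the outgoing arcs and the heuristic values of that node and its children.*

THEOREM **3 (optimality among all algorithms)** *For every $\kappa>1$ there are $c_0,\varepsilon_0,n_0>0$ such that the following holds for $n\ge n_0$ and $2^{-n/10}\le\varepsilon\le\varepsilon_0$. Suppose a randomized algorithm accesses the instance only through queries. Suppose that on every binary instance of depth $n$ it makes at most $q$ queries in expectation and returns a number within $\varepsilon Z$ of $Z$ with probability at least $2/3$. Then*
$$q\ge c_0\,n^2/\varepsilon^2.$$

The proof starts from a familiar fact. If the costs depend on independent coins, a bias of order $\varepsilon/n$ changes $\ln Z$ by about $\varepsilon$, and detecting that bias takes about $n^2/\varepsilon^2$ coins.

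The obstacle is that the heuristic must be accurate at *every* node. With independent costs some subtrees have extreme values, and correcting them can leak information about the bias. We correct them in nested groups. At each scale a correction is so rare, relative to the size of its group, that the leaks sum to a constant per query.

COROLLARY **1 (online abstractions)** *Online abstractions need $\Theta(n)$ states for $\mathrm{RV}\le1$ on every instance.*

*Proof.* Theorem 2 with $d=\lceil2\kappa n\rceil$ gives the upper bound. Conversely, if $\mathrm{RV}\le1$, the mean of $\lceil3/\varepsilon_0^2\rceil$ independent probes meets the requirement of Theorem 3 at $\varepsilon=\varepsilon_0$. It uses $O(nd)$ queries, so $d=\Omega(n)$. □

## 5 ON ABSTRACTIONS THAT KNOW THE VALUES

AS is exact when nodes in a common state have equal values and equal heuristic values [Broka *et al.*, 2018, Theorem 5]. With few states, the natural substitute is to round $\ln\rho$ to a grid. No function of the values needs asymptotically fewer states.

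THEOREM **4 (exact-value abstractions)** *Every instance has an exact-value abstraction with $d$ states and*
$$1+\mathrm{RV}\le\exp\big(nR^2/(4d^2)\big).$$
*Let $b=\lceil2\log_2(2d)\rceil$. If $n\ge b$, there is an instance on which every exact-value abstraction with $d$ states has*
$$\mathrm{RV}\ge\Big\lfloor\frac{n-b}2\Big\rfloor\frac{R^2}{64d^2}.$$
*Hence $\mathrm{RV}\le1$ on every instance takes $\Theta(n^{1/2})$ states.*

An abstraction that also sees the probe can split the states that carry a large share. This gains another factor $d$. The resulting one-step rate $d^{-3}$ is known for sorted stratified resampling in one dimension [Li *et al.*, 2022]. We show that it cannot be beaten over many levels, even by planning ahead.

THEOREM **5 (clairvoyant abstractions)** *For $d\ge2$, every instance has a clairvoyant abstraction with $d$ states and $1+\mathrm{RV}\le\exp(O(n/d^3))$. For every $n$ there is an instance on which, for every $d$, every clairvoyant abstraction with $d$ states has*
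$$\mathrm{RV}\ge\frac{n-1-8d}{20(1+4\pi^2/R^2)\,d^3}.$$
*Hence $\mathrm{RV}\le1$ on every instance takes $\Theta(n^{1/3})$ states.*

## 6 CONCLUSION

With a constant-factor heuristic on binary OR trees, randomizing the abstraction reduces the worst-case number of states from exponential to linear. The resulting algorithm is optimal in the black-box model. A better worst-case rate must therefore come from information beyond local costs and heuristic values, such as the factorization of the model. Even complete knowledge, if it is used only to form the states, leaves a requirement of order $n^{1/3}$.

For an arbitrary fixed function of the nodes, tailored to the instance, Theorems 4 and 5 place the number of states between the orders $n^{1/3}$ and $n^{1/2}$. We have not determined its exponent. The optimal dependence on large $\kappa$ and the extension to AND/OR trees also remain open.

## References

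[Broka *et al.*, 2018] F. Broka, R. Dechter, A. Ihler, and K. Kask. Abstraction sampling in graphical models. In *UAI*, 2018.

[Cérou *et al.*, 2011] F. Cérou, P. Del Moral, and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.*, 47, 2011.

[Chen, 1992] P.-C. Chen. Heuristic sampling: A method for predicting the performance of tree searching programs. *SIAM J. Comput.*, 21, 1992.

[Golowich *et al.*, 2026] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

[Kask *et al.*, 2020] K. Kask, B. Pezeshki, F. Broka, A. Ihler, and R. Dechter. Scaling up AND/OR abstraction sampling. In *IJCAI*, 2020.

[Knuth, 1975] D. E. Knuth. Estimating the efficiency of backtrack programs. *Math. Comp.*, 29, 1975.

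[Kolmogorov, 2018] V. Kolmogorov. A faster approximation algorithm for the Gibbs partition function. In *COLT*, 2018.

[Li *et al.*, 2022] Y. Li, W. Wang, K. Deng, and J. S. Liu. Stratification and optimal resampling for sequential Monte Carlo. *Biometrika*, 109, 2022.

[Montgomery, 1994] H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

[O'Donnell and Servedio, 2007] R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 37, 2007.

[Pezeshki *et al.*, 2024] B. Pezeshki, K. Kask, A. Ihler, and R. Dechter. Value-based abstraction functions for abstraction sampling. In *UAI*, PMLR 244:2861–2901, 2024.

[Sinclair and Jerrum, 1989] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82, 1989.

[Zhu and Lu, 2026] Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

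## SUPPLEMENTARY MATERIALS - PROOFS OF THEOREMS 1 AND 2

**Proof of Theorem 1.** Let $m=\lfloor(n-1)/\ell\rfloor$.

*Upper bound.* Let the state at level $t$ be the last $(t\bmod\ell)$ bits of the assignment. This uses at most $2^{\ell-1}\le d$ states. At multiples of $\ell$ the probe is reduced to one node. At all other levels the candidates descend from the last such node, so their states are distinct. By (3), each of the $m$ reductions before level $n$ multiplies $EY_t^2$ by at most $\Gamma(\kappa)$. Merging leaves has no effect, since $\rho=1$ there.

*Lower bound.* Fix a blind abstraction. We build $(p,\rho)$ in $m$ blocks of $\ell$ levels, each of which the probe enters at a single node $u$.

Since $2^\ell>d$, two distinct descendants $v,v'$ of $u$ at distance $\ell$ share a state. Let $p$ give probability $1/2$ to each of the paths from $u$ to $v$ and to $v'$. Consider the first level at which these paths occupy distinct nodes in the same state. Set $\rho=\kappa$ at one of those two nodes and $\rho=1$ elsewhere in the block. Repeat the construction below both $v$ and $v'$. All unspecified transitions are arbitrary, and all unspecified values of $\rho$ are $1$.

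In each block the probe performs exactly one nontrivial merge, between two equal shares with ratio $\kappa$. By the equality case of (3), the conditional second moment is multiplied by $\Gamma(\kappa)$. The survivor proceeds to $v$ or $v'$ and starts the next block. Hence $EY_n^2=\Gamma(\kappa)^m$. □

**Proof of Theorem 2.** We use two coalescing walkers, as [Cérou *et al.*, 2011] do for particle filters.

First fix the abstraction. Start walkers $U,U'$ at the root, with a multiplier $\Lambda=1$. At each level they step independently according to $p$. If they land in the same state, multiply $\Lambda$ by $\rho(U')/\rho(U)$ and move $U'$ to $U$. We claim that after every level,
$$E[y(u)y(v)]=E[\Lambda\,\mathbf 1\{U=u,\ U'=v\}].$$
Under expansion, both sides are obtained from the entry for the parents by multiplying by the two transition probabilities. Under merging, both are unchanged if $u,v$ lie in different states, and both vanish if $u\ne v$ lie in the same state. For $u=v$ both change according to (1). This proves the claim. Summing over $u,v$ gives $EY_n^2=E\Lambda$.

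Now draw the coefficients. Call a meeting *harmful* if the walkers land in the same state with different assignments to the context. Other meetings leave $\Lambda$ unchanged. Thus $\Lambda\le\kappa^N$, where $N$ is the number of harmful meetings.

Condition on the process and the coefficients up to level $s$, where $s=0$ or a harmful meeting occurs at $s$. The walkers now coincide, so their later assignments differ only in coordinates above $s$. Using the same future walk randomness, run a second process in which $U'$ is moved to $U$ only when their context assignments agree. This process is independent of $\alpha_{s+1},\dots,\alpha_n$, and it agrees with the true one until the next harmful meeting.

If that meeting occurs at level $t$, the second process has different context assignments and equal hashes at $t$. Conditional on its trajectory, the difference of these hashes contains some $\alpha_i$ with $i>s$ and an invertible multiplier. The event therefore has probability at most $1/d$.

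By iteration, the probability that the harmful meetings occur at exactly $m$ prescribed levels is at most $d^{-m}$. Hence
$$E\kappa^N\le\sum_m\binom nm(\kappa/d)^m=(1+\kappa/d)^n.$$
If $d\ge6\kappa n/\varepsilon^2$, then $\mathrm{RV}\le e^{\varepsilon^2/6}-1\le\varepsilon^2/3$, and Chebyshev's inequality applies. □

## SUPPLEMENTARY MATERIALS - PROOF OF THEOREM 3

We first treat *inspections*. An inspection names any internal node and returns only the costs of its two outgoing arcs. At the end we reduce queries to inspections.

**The construction.** Put $\eta=\min(R,1)/16$. Fix an integer $J\ge1$ and a bias $\delta\in[0,2^{-J}]$. All coins $\xi\in\{-1,1\}$ are independent, with $P_\delta(\xi=1)=(1+\delta)/2$. For $1\le j\le J$ let
$$b_j=4j+b_0,\qquad \tau_j=\eta\,(2^{-j}+2^{j-J}),$$
where the positive integer $b_0$ is chosen below. A *plain* level is one whose arcs all cost $1/2$. We define random weighted binary trees $G_0,\dots,G_J$ recursively.

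- $G_0$ has depth one and a single coin $\xi$. Both arcs cost $(1+\eta\xi)/2$.
- A *raw $j$-bundle* consists of $b_j$ plain levels, with an independent copy of $G_{j-1}$ below each of their $2^{b_j}$ leaves. Its value $A_j$ is the mean of the values of these copies. It is *bad* if $|\ln A_j|>\tau_j$.
- A *$j$-bundle* is obtained from a raw one in two steps. If it is bad, overwrite all its costs by $1/2$, and in either case call the resulting value $\tilde A_j$. Then multiply the two arcs at its root by the constant $\gamma_j=1/E_0\tilde A_j$.
- $G_j$ is a copy of $G_{j-1}$ with an independent $j$-bundle below each leaf.

The map from coins to costs does not depend on $\delta$. The depth of $G_j$ satisfies $D_j=2D_{j-1}+b_j$ with $D_0=1$, so $D_j\le(9+b_0)2^j$. Both $G_j$ and a $j$-bundle have at most $N_j=2^{D_j}$ internal nodes and at most $N_j$ coins.

Put $\beta_j=2\exp(-2^{b_0}\eta^24^j/8)$. Since $2^{b_0}4^j$ outgrows $(9+b_0)2^j$, we can choose $b_0$, depending only on $\eta$, so that
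$$N_j^2\beta_j\le\eta\,2^{-j}/100\qquad\text{for all }j\ge1.\tag{5}$$

The *score* of a set of $N$ coins is $S=\sum\xi/(1+\delta\xi)$. It has mean zero and $|S|\le2N$. For every function $f$ of these coins,
$$\frac{d}{d\delta}E_\delta f=E_\delta[fS].\tag{6}$$

LEMMA **2 (bounded values)** *For every outcome of the coins and every $j\le J$, every node of $G_j$ has value in $[e^{-8\eta},e^{8\eta}]$. This interval is contained in both $[\kappa^{-1/2},\kappa^{1/2}]$ and $[1/2,2]$.*

*Proof.* We show by induction that $|\ln Z(u)|\le\sigma_j:=2\eta+2\sum_{i\le j}\tau_i$ throughout $G_j$. This holds for $G_0$.

Both $\tilde A_j$ and $\gamma_j$ lie in $[e^{-\tau_j},e^{\tau_j}]$, so a $j$-bundle has value in $[e^{-2\tau_j},e^{2\tau_j}]$. Attaching the bundles therefore changes each log-value in the top copy of $G_{j-1}$ by at most $2\tau_j$. A non-root node of a bundle has value $1$, or its value within a copy of $G_{j-1}$, or an average of root values of such copies. This completes the induction. Finally, $\sum_{i\le J}\tau_i\le3\eta$. □

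LEMMA **3 (the bias moves the mean)** *Let $\mu_j(\delta)$ be the expected value of $G_j$. For all $\delta\in[0,2^{-J}]$ and $0\le j\le J$,*
$$2^{j-1}\eta\delta\le\ln\mu_j(\delta)\le2^{j+1}\eta\delta.\tag{7}$$
*For $1\le j\le J$, a raw $j$-bundle is bad with probability at most $\beta_j$.*

*Proof.* We have $\mu_0=1+\eta\delta$, so $0.9\,\eta\delta\le\ln\mu_0\le\eta\delta$. Proceed by induction on $j$.

By (7) for $j-1$, we have $0\le\ln\mu_{j-1}\le\eta2^{j-J}$. A bad bundle thus has $|\ln A_j-\ln\mu_{j-1}|>\eta2^{-j}$. Both $A_j$ and $\mu_{j-1}$ are at least $1/2$, so $|A_j-\mu_{j-1}|>\eta2^{-j-1}$. Hoeffding's inequality, for $2^{b_0}16^j$ independent variables in $[1/2,2]$, bounds the probability of this by $\beta_j$.

Let $e_j(\delta)=E_\delta[(1-A_j)\mathbf 1_{\rm bad}]$, so that $E_\delta\tilde A_j=\mu_{j-1}+e_j$. Put $\chi_j=\ln(1+e_j/\mu_{j-1})$. Independence gives $\mu_j=\mu_{j-1}\gamma_jE_\delta\tilde A_j$. Since $\mu_{j-1}(0)=1$,
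$$\ln\mu_j(\delta)=2\ln\mu_{j-1}(\delta)+\chi_j(\delta)-\chi_j(0).$$
We have $|e_j|\le\beta_j$. By (6), $|e_j'|\le2N_j\beta_j$ and $|\mu_{j-1}'|\le2N_j\mu_{j-1}$. Hence $|(e_j/\mu_{j-1})'|\le8N_j\beta_j$ and $|e_j/\mu_{j-1}|\le1/2$. By (5),
$$|\chi_j'|\le16N_j\beta_j\le\eta2^{-j}/6.$$
Summing these estimates over the scales up to $j$ gives
$$|2^{-j}\ln\mu_j-\ln\mu_0|\le\frac{\eta\delta}{6}\sum_{i\ge1}4^{-i}=\frac{\eta\delta}{18},$$
which implies (7). □

**The information in an inspection.** Fix $\delta$. Consider a deterministic adaptive algorithm that inspects a random tree without repeating an inspection. Let $T$ be its transcript, $Q$ its number of inspections, and $S$ the score of all coins of the tree. Say that the tree has *rate $C$* if every such algorithm satisfies
$$E\big[(E[S\mid T])^2\big]\le C\,EQ.$$
The left side is the Fisher information of the transcript. For independent coins read directly, bounds of this kind are standard; compare [O'Donnell and Servedio, 2007].

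LEMMA **4 (independent parts)** *Suppose a tree consists of parts with disjoint sets of coins, each of rate $C$. Suppose each inspection addresses a single part or has a fixed answer. Then the tree has rate $C$.*

*Proof.* Let $S_i$ be the score of part $i$. The coin outcomes consistent with a partial transcript form a product set over the parts. The conditional law of part $i$ therefore depends only on the inspections made there and their answers.

So the martingale $E[S_i\mid\text{transcript so far}]$ starts at zero and moves only when part $i$ is inspected. No two of these martingales move at the same step. Their final values $s_i$ are thus orthogonal, and
$$E[(E[S\mid T])^2]=\sum_iEs_i^2.$$
Once the coins outside part $i$ are fixed, the algorithm becomes a deterministic algorithm on that part, and its conditional score is $s_i$. Hence $Es_i^2\le C\,EQ_i$, where $Q_i$ counts the inspections of part $i$. Sum over $i$. □

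LEMMA **5 (bounded rate)** *For every $\delta\in[0,2^{-J}]$, the tree $G_J$ has rate $3$.*

*Proof.* The tree $G_0$ has rate $C_0=2$, since a single coin has $ES^2=1/(1-\delta^2)\le2$.

Suppose $G_{j-1}$ has rate $C_{j-1}$, and consider an algorithm on a $j$-bundle. If it makes no inspection there is nothing to prove. Otherwise $Q\ge1$ always, because the algorithm is deterministic.

Run the same algorithm on the bundle with its last overwriting step omitted and the factor $\gamma_j$ retained. Let it halt if it receives an answer for which it was not defined. Call the transcript $T^\circ$ and the number of inspections $Q^\circ$. This version of the bundle has rate $C_{j-1}$ by Lemma 4. The two runs agree unless the bundle is bad, so $EQ^\circ\le EQ+N_j\beta_j$.

Write $E[S\mid T]=f(T)$, with $f=0$ on transcripts that cannot occur. Since $|S|,|f|\le2N_j$, the quantity $2Sf-f^2$ lies in $[-12N_j^2,4N_j^2]$. Therefore
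$$\begin{aligned}
Ef(T)^2&=E[2Sf(T)-f(T)^2]\\
&\le E[2Sf(T^\circ)-f(T^\circ)^2]+16N_j^2\beta_j\\
&\le E\big[(E[S\mid T^\circ])^2\big]+16N_j^2\beta_j\\
&\le C_{j-1}(EQ+N_j\beta_j)+16N_j^2\beta_j .
\end{aligned}$$
The third line follows by conditioning on $T^\circ$ and using $2sf-f^2\le s^2$.

As $EQ\ge1$, the bundle has rate
$$C_j=C_{j-1}+(C_{j-1}+16)N_j^2\beta_j.$$
By Lemma 4, so does $G_j$. If $C_{j-1}\le3$, then (5) bounds the increment by $19\cdot2^{-j}/1600$. These bounds sum to less than one, so $C_j\le3$ for all $j$. □

**The bound for inspections.** Let $n'=\lfloor n/2\rfloor$, and let $J$ be the largest integer with $(9+b_0)2^J\le n'/2$. For large $n$ we have $J\ge1$ and $2^J=\Omega(n)$.

Let $\mathcal T$ consist of $n'-D_J$ plain levels, with an independent copy of $G_J$ below each of their leaves. Set $h=\sqrt\kappa$ at all internal nodes. By Lemma 2 this heuristic is $\kappa$-accurate for every outcome of the coins. By Lemmas 4 and 5, $\mathcal T$ has rate $3$.

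Its value $Z$ is the mean of at least $2^{n'/2}$ independent variables in $[1/2,2]$, each with mean $\mu_J(\delta)\ge1$. For $\varepsilon\ge2^{-n/10}$ and large $n$, Chebyshev's inequality gives
$$P_\delta\big(|Z-\mu_J|>\varepsilon\mu_J\big)\le2^{-n'/2}\varepsilon^{-2}\le1/16.$$
Take $\varepsilon_0=\eta/12$ and $\delta_1=12\varepsilon2^{-J}/\eta\le2^{-J}$. By (7), $\mu_J(0)=1$ and $\mu_J(\delta_1)\ge e^{6\varepsilon}$.

Suppose that on every outcome of $\mathcal T$, an algorithm makes at most $q'$ inspections in expectation and has relative error at most $\varepsilon$ with probability at least $2/3$. Let $\mathcal E$ be the event that its output exceeds $e^{2\varepsilon}$. Since
$$(1+\varepsilon)^2\le e^{2\varepsilon}<(1-\varepsilon)^2e^{6\varepsilon},$$
we have
$$P_{\delta_1}(\mathcal E)-P_0(\mathcal E)\ge\big(\tfrac23-\tfrac1{16}\big)-\big(\tfrac13+\tfrac1{16}\big)>\tfrac15.$$
Fix the algorithm's own randomness. By (6) and the Cauchy–Schwarz inequality,
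$$\frac d{d\delta}P_\delta(\mathcal E)=E_\delta\big[\mathbf 1_{\mathcal E}\,E_\delta[S\mid T]\big]\le\sqrt{3E_\delta Q}.$$
Average over that randomness using Jensen's inequality, and integrate over $[0,\delta_1]$. This gives $1/5\le\delta_1\sqrt{3q'}$, that is,
$$q'\ge\frac1{75\,\delta_1^2}=\Omega(n^2/\varepsilon^2).\tag{8}$$

**From queries to inspections.** Directly above each internal node $v$ of $\mathcal T$ insert a new node, its *gate*, which takes over the incoming arc of $v$. One child of the gate is $v$, reached at cost $1$. The other is reached at cost $0$ and roots a plain subtree of the appropriate depth. An independent fair coin at each gate decides which child is which. If $n$ is odd, append one plain level at the bottom.

The new tree is binary, has depth $n$, and has the same partition function. The heuristic equal to $\sqrt\kappa$ at internal nodes remains $\kappa$-accurate.

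Given an algorithm as in Theorem 3, simulate it on this tree. When the path of a query first meets the gate of $v$, draw the gate's coin and inspect $v$ in $\mathcal T$. This is enough to answer every query.

The path of a query is named before the coins of its new gates are drawn. At each new gate it therefore continues within $\mathcal T$ with probability at most $1/2$. Conditional on the past, a query causes at most $\sum_{i\ge0}2^{-i}=2$ inspections in expectation. Thus (8) applies with $q'=2q$, which proves Theorem 3. □

## SUPPLEMENTARY MATERIALS - PROOFS OF THEOREMS 4 AND 5

**Proof of Theorem 4.** *Upper bound.* Divide $[0,R]$ into $d$ equal intervals, and let the state of $u$ be the interval containing $\ln\rho(u)$. By (3) and independence between states, each level multiplies $EY_t^2$ by at most $\cosh^2(R/(2d))\le\exp(R^2/(4d^2))$.

*Lower bound.* Let $M=2d$. Give each pair $1\le i<i'\le M$ probability $(i'-i)^{-2}/H$, where the normalizing constant satisfies $H\le2M$. Choose $p$ on the first $b$ levels so that the node reached encodes a pair with this law, and set $\rho=1$ on these levels.

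Below the node encoding $(i,i')$, place $m=\lfloor(n-b)/2\rfloor$ rounds of two levels, with all transitions equal to $1/2$. On the first level of a round, each pair of siblings has $\rho=\kappa^{i/M}$ and $\rho=\kappa^{i'/M}$. On all other levels $\rho=1$.

On a level where $\rho\equiv1$ we have $Z(u)=h(u)=1$ at every node. An exact-value abstraction therefore reduces the probe to one node there, without changing $Y_t$. So the probe selects a pair with the stated law and enters each round at a single node.

Consider a round in which the two values of the selected pair receive the same state. By (3), it multiplies the conditional second moment by
$$\cosh^2\frac{R(i'-i)}{2M}\ge1+\frac{R^2(i'-i)^2}{4M^2}.$$
The other rounds multiply it by one. In each round the $M$ possible values are placed in at most $d$ states, so at least $M-d=d$ pairs share a state. Using $\prod(1+z_t)\ge1+\sum z_t$ for $z_t\ge0$, and averaging over the pair, we get
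$$\mathrm{RV}\ge m\cdot\frac dH\cdot\frac{R^2}{4M^2}\ge\frac{mR^2}{64d^2}.\qquad\square$$

**Proof of Theorem 5.** *Upper bound.* Let $b=\lfloor d/2\rfloor$, and let $Y$ be the total share of the candidates. Sort the candidates into $b$ equal intervals of $[0,R]$ according to $\ln\rho$. A candidate with share above $Y/b$ gets a state of its own. Within each interval, add the other candidates one at a time to a group, and close the group when its share exceeds $Y/b$.

There are at most $b$ states of share above $Y/b$, and at most $b$ unfinished groups. Every state with more than one node has share at most $2Y/b$. By (3), the conditional variance added at this level is at most
$$\frac{2}{b}\sinh^2\!\Big(\frac R{2b}\Big)Y^2=O(d^{-3})\,Y^2.$$
Multiplying over the levels gives the claim.

*Lower bound.* Take all transitions equal to $1/2$. Give the root position $z=0$, and give the children of a node at position $z$ the positions $z/2$ and $(z+1)/2$. Set $\rho(u)=\kappa^{z(u)}$ at internal nodes.

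We track the Fourier coefficients of the shares,
$$\hat y(k)=\sum_uy(u)e^{2\pi ikz(u)}.$$
Let $M=2d$. For $k\ge1$ put
$$F(k)=\max(1-k/M,0),\qquad\varphi(k)=\sum_{j\ge0}F(2^jk),$$
and define the potential $\Phi=\sum_{k\ge1}\varphi(k)|\hat y(k)|^2\ge0$. Since $F(2^jk)$ vanishes for $k\ge M2^{-j}$,
$$\sum_k\varphi(k)\le2M=4d,\qquad\sum_kk^2\varphi(k)\le\tfrac87M^3\le10d^3.\tag{9}$$

We first show that expansion lowers $\Phi$. The Fejér kernel of order $M$ is nonnegative and equals $M$ at zero. As in the classical power-sum argument [Montgomery, 1994], a probe with at most $d$ nodes and total share $Y$ therefore satisfies
$$Y^2+2\sum_{k\ge1}F(k)|\hat y(k)|^2\ge M\sum_uy(u)^2\ge2Y^2.$$
Expansion replaces $\hat y(k)$ by $\hat y(k/2)$ for even $k$, and by $0$ for odd $k$. Because $\varphi(k)-\varphi(2k)=F(k)$, it lowers $\Phi$ by
$$\sum_{k\ge1}F(k)|\hat y(k)|^2\ge Y^2/2.$$

Next we show that merging can restore $\Phi$ only by adding variance. Consider two internal nodes in one state, and let $\Delta=z(u)-z(v)$. For $f=1$, their term in (2) is $y(u)y(v)$ times
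$$4\sinh^2(R\Delta/2)\ge R^2\Delta^2.$$
For $f=e^{2\pi ikz}$, it is $y(u)y(v)$ times
$$4\sinh^2(R\Delta/2)+4\sin^2(\pi k\Delta)\le\Big(1+\frac{4\pi^2k^2}{R^2}\Big)\,4\sinh^2(R\Delta/2).$$
Merging preserves the conditional mean of every $\hat y(k)$, and the states are treated independently. By (9), whatever the partition, the expected increase of $\Phi$ is at most $A$ times the expected increase of $Y^2$, where
$$A=10(1+4\pi^2/R^2)\,d^3.$$

Let $v_t=EY_t^2$, which is nondecreasing with $v_0=1$, and let $\Phi_t$ be the potential after level $t$. For $1\le t\le n-1$ we have shown that
$$E\Phi_t\le E\Phi_{t-1}-\tfrac12v_{t-1}+A(v_t-v_{t-1}).$$
Sum over $t$, using $\Phi_0\le4d$, $\Phi_{n-1}\ge0$ and $v_{t-1}\ge1$. This yields
$$A\cdot\mathrm{RV}\ge A(v_{n-1}-1)\ge\frac{n-1}2-4d,$$
which is the stated bound. □
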